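# Sharp Gap-Dependent Regret for Tabular MDPs at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the gap-dependent, variance-aware regret bound of Chen, Zhou, Zhang, Fazel and Du (2025) can be improved. Up to logarithms and a gap-free term, their bound is $T_1+T_2$, where

$$T_1=\sum_{\Delta_h(s,a)>0}\frac{\mathcal V}{\Delta_h(s,a)},\qquad T_2=\frac{\mathcal V\,|\mathcal Z_{\rm opt}|}{\Delta_{\min}},\qquad \mathcal V=H^2\wedge\mathtt{Var}^{\rm c}_{\max}.$$

They give a lower bound for $T_1$ and leave $T_2$ open. We show that, for given $\mathcal V$, $\Delta_{\min}$ and $T_1$, the best worst-case regret of a no-regret learner is

$$\min\Big\{T_2,\ \sqrt{A^H\,T_1T_2}\Big\}.$$

This holds for all state counts $S\ge4$ and horizons $H\ge2$, up to factors polynomial in the number of actions $A$ and in logarithms. Thus $T_2$ is unavoidable exactly when $A^H$ exceeds $T_2/T_1$, up to the same factors. The lower bound places distribution-testing problems behind tied optimal actions. The matching algorithm solves all such problems together, using a random exploration design built on *squared* occupancy measures.

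## 1 Introduction

In episodic reinforcement learning, regret is logarithmic in the number of episodes $K$ when suboptimal actions are separated from optimal ones by gaps. In bandits, the coefficient of $\log K$ involves only the suboptimal actions. In Markov decision processes (MDPs), the known bounds also charge for *optimal* actions, at a price of $1/\Delta_{\min}$ each.

Chen et al. (2025) bounded both charges using the maximum conditional total variance. They proved that, with probability $1-\delta$, the Monotonic Value Propagation (MVP) algorithm satisfies

$$\mathrm{Regret}(K)\le\big(T_1+T_2+SAH^4(S\vee H)\big)\cdot\mathrm{polylog}(S,A,H,K,1/\delta,1/\Delta_{\min}).\tag{1}$$

Their lower bound allows any $S,A,H$ and any prescribed list of small gaps, but the zeros in that list contribute nothing to it. Since $SH\le|\mathcal Z_{\rm opt}|\le SAH$, the unmatched term $T_2$ can exceed $T_1$ by a factor of $SH$ or more. This leaves the following question.

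> ***At each horizon, how much of $T_2$ must every learner pay?***

**Our contributions.** We give matching lower and upper bounds.

- For every horizon and every prescribed list of small gaps with at least four ties, we construct an MDP in which the zero gaps force regret (Theorem 2). At long horizons this recovers all of $T_2\log K$.
- We give an algorithm whose leading term is $\mathcal V\sqrt{A^HS\sum\Delta^{-2}}\le\sqrt{A^HT_1T_2}$, with nothing exponential in $H$ hidden (Theorem 1).
- Together with (1), these results identify the optimal rate (Corollary 3). For fixed $A$, a bounded number of small gaps and $H=\eta\log_AS$, it is $S^{\min\{1,(1+\eta)/2\}}\,\mathcal V/\Delta_{\min}$ up to logarithms.

**Technical novelty.** To discard an action, the learner must check that the apparent ties behind it hide no extra value. Tests based on repeated visits to a state can do this with about $\sqrt S$ samples. The difficulty is the factor multiplying $\sqrt S$: even exploration leads to $A^H$, while the lower bound has $A^{H/2}$. We close this gap by committing to randomly chosen policies for stretches of many different lengths. The main new ingredient is Lemma 4. It builds one small family of random designs that serves all states at once, in any MDP.

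**Paper overview.** Sections 2 and 3 cover earlier work and definitions. Section 4 gives the algorithm and Section 5 the lower bound. Complete proofs are in the appendices.

## 2 Related works

**Gap-dependent regrets.** Simchowitz and Jamieson (2019) proved bounds containing $|\mathcal Z_{\rm opt}|/\Delta_{\min}$ and showed that optimistic algorithms must pay $S/\Delta_{\min}$. Dann et al. (2021) refined the gaps. Xu et al. (2021) combined elimination with Monte Carlo rollouts to replace $\mathcal Z_{\rm opt}$ by the set $\mathcal Z_{\rm mul}$ of non-unique optimal actions. Zhang, Zheng and Xue (2025) repaired that analysis. The recent variance-aware bound of Zhang, Xue and Zheng (2026) is also linear in the number of optimal actions.

**Lower bounds.** The closest result is the $|\mathcal Z_{\rm mul}|/\Delta_{\min}$ lower bound of Xu et al. (2021). It embeds a bandit in a tree of tied actions and so needs a horizon of order $\log S$. Theorem 2(b) is a direct extension that adds the variance factor and uses all steps, as in Domingues et al. (2021). Theorem 2(a) combines such trees with the random-sign prior of Paninski (2008). Our change of measure follows Garivier et al. (2019).

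**Testing and experimental design.** Collision tests go back to Goldreich and Ron (2000). Kong et al. (2020) used quadratic statistics to estimate optimal values in linear contextual bandits. Trading the number of trials against their length is Levin's work-investment strategy (see Goldreich, 2017). We also use:

- backward policy search (Bagnell et al., 2003);
- log-barrier designs in the style of Kiefer and Wolfowitz (1960);
- models truncated to frequent transitions (Qiao et al., 2022; Zhang et al., 2022);
- a change of density in the spirit of Maurey (1974), in the first step of Lemma 4.

| Result | Type | Leading term | Horizons |
|---|---|---|---|
| Xu et al. (2021) | upper | $\mathrm{poly}(H)(\sum1/\Delta+\lvert\mathcal Z_{\rm mul}\rvert/\Delta_{\min})$ | all |
| Chen et al. (2025) | upper | $T_1+T_2$ | all |
| Xu et al. (2021) | lower | $\lvert\mathcal Z_{\rm mul}\rvert/\Delta_{\min}$ | $\Omega(\log S)$ |
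| Chen et al. (2025) | lower | $T_1$ | all |
| **This work** | **both** | $\min\{T_2,\sqrt{A^HT_1T_2}\}$ | all $H\ge2$ |

*Table 1. Logarithms are omitted. The last row also omits $\mathrm{poly}(A)$ factors.*

## 3 Preliminaries

**Notations.** Throughout, $A,H\ge2$, $C=A^H$ and $\iota=\log(SAHK/\delta)$. The letter $c$ denotes positive absolute constants. We write $f\lesssim g$ for $f\le(AH\iota)^cg$. Operations on vectors are coordinatewise.

**MDPs and policies.** We use the model of Chen et al. Transitions and rewards are unknown and may depend on the step. The initial state has a fixed law. Rewards are nonnegative and sum to at most $H$ on every trajectory.

A *node* is a state–step pair $x=(s,h)$, and $\mathcal X_h$ is the set of nodes at step $h$. In episode $k$ the learner picks a deterministic Markov policy $\pi^k$, possibly at random. With $V_0^\pi$ the expected total reward,

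$$\mathrm{Regret}(K)=\sum_{k\le K}\big(V_0^*-V_0^{\pi^k}\big).$$

**Gap quantities.** Let $\Delta(x,a)=V^*(x)-Q^*(x,a)$, so that $V_0^*-V_0^\pi=\mathbb E^\pi\sum_h\Delta(x_h,a_h)$. The sets $\mathcal Z_{\rm opt}$ and $\mathcal Z_{\rm sub}$ contain the pairs with zero and positive gap. The smallest positive gap is $\Delta_{\min}$. The number of *ties* is $|\mathcal Z_{\rm opt}|-SH$.

**Variance quantities.** Let $\mathtt{Var}^*(x,a)$ be the variance of the reward plus $V^*$ at the next node. Then

$$\mathtt{Var}^{\rm c}_{\max}=\max_{\pi,x}\ \mathbb E^\pi\Big[\sum_h\mathtt{Var}^*(x_h,a_h)\,\Big|\,x\text{ is visited}\Big],\qquad\mathcal V=H^2\wedge\mathtt{Var}^{\rm c}_{\max}.$$

A lower bound on a fixed instance must exclude learners that simply guess that instance. We use the following finite-time condition.

**Definition 1.** Given $S,A,H,K$, an algorithm is *$\Delta$-admissible* if its expected regret is at most $K^{3/4}$ on every MDP with $\Delta_{\min}\ge\Delta$.

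Any algorithm with $\mathrm{poly}(S,A,H)\sqrt K$ regret, or with a bound like (1), is admissible once $K$ exceeds a polynomial in $S,A,H,1/\Delta$.

## 4 Main Results

### 4.1 Algorithm Overview: Focused Elimination

The algorithm keeps a set $\mathcal A(x)$ of *active* actions at each node, initially all actions. In this section and in Appendices A and B, a *policy* is a mixture of deterministic policies that use only active actions. Let $\rho$ be the policy that is uniform on active actions. Let $J=\lceil c_0\iota\rceil$ for a large absolute constant $c_0$.

**Algorithm 1.** For $N=1,2,4,\dots$, run the following epoch, stopping after $K$ episodes in total.

1. **Model.** Play $\rho$ for $N$ episodes. Call a transition $(x,a,y)$ *known* if it occurred at least $H^2J$ times. Treat the initial draw as a transition from a dummy node. Let $\hat P$ be the empirical kernel on known transitions and zero elsewhere. Let $d^\pi(x)$ be the probability that $\pi$ reaches $x$ under $\hat P$, and call $x$ *reachable* if $d^\rho(x)>0$.

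2. **Coverage.** Let $\omega'$ maximize $\sum_{x\text{ reachable}}\log d^{\omega'}(x)$. Put $\omega=(\rho+\omega')/2$ and $n(x)=\max\{1,\lfloor Nd^\omega(x)\rfloor\}$.

3. **Reference policy.** For $h=H,\dots,1$ and each action $a$, play $6JN$ episodes. Each follows $\omega$ until step $h$, takes $a$ (or any active action if $a$ is inactive), and then follows $\hat\pi$. For $x\in\mathcal X_h$, let $\hat Q(x,a)$ and $\hat\sigma(x,a)$ be the mean and sample standard deviation of the first $Jn(x)$ returns from $(x,a)$. Set both to zero if $n(x)=1$ or there are too few returns. Put
$$\hat\pi(x)\in\arg\max_{a\in\mathcal A(x)}\hat Q(x,a),\qquad\epsilon(x)=\max_{a\in\mathcal A(x)}\frac{\hat\sigma(x,a)}{\sqrt{n(x)}}+\frac H{n(x)}.$$

4. **Certificates.** Run the probes of Appendix B.3. For each reachable $x$, compute the number $U(x)$ of Appendix B.4.

5. **Elimination.** At each reachable $x$, remove $a$ if $\hat Q(x,a)+2\epsilon(x)+U(x)<\hat Q(x,\hat\pi(x))$.

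### 4.2 Gap-dependent Upper Bound

**Theorem 1.** On every MDP, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{Regret}(K)\lesssim\min\Bigg\{\mathcal V\sqrt{A^HS\sum_{(x,a)\in\mathcal Z_{\rm sub}}\frac1{\Delta(x,a)^2}},\ \ \frac{\mathcal VS}{\Delta_{\min}},\ \ \sqrt{SK}\Bigg\}+A^{3H/2}S^2.$$

**Remark 1.** The algorithm knows neither the gaps nor $\mathcal V$. We need it only when $A^H\le SH$. There $H=O(\log S)$, so the hidden powers of $H$ are logarithmic and the additive term is polynomial.

### 4.3 Proof Sketch

**Reduction to a quadratic form.** Let $g(y)$ measure how much the apparently tied actions at $y$ really differ. The value that $\hat\pi$ loses after $x$ is at most about $\max_\pi\sum_yd^\pi(y\mid x)g(y)$. We bound this by a multiple of $(\sum_yb(y\mid x)g(y)^2)^{1/2}$, for weights $b$ that do not depend on $\pi$. Two independent visits to $y$ suffice to estimate a squared difference without bias.

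**Focusing.** For intuition, suppose an action leads at random to one of $u$ trees, each with $B$ tied leaves. Spreading visits over all leaves gives a noise level proportional to $B\sqrt{uB}$. Committing to one random leaf per tree produces more repeated visits and lowers this to $B\sqrt u$. In other MDPs, however, a long commitment may miss the only branch that matters. We therefore make about $2^i$ commitments of length $N2^{-i}$, for every $i$.

**Sharing the work.** The number of repeated visits scales with $d^\pi(y)^2$, so we optimize squared occupancies. A capped greedy procedure divides the work among the starting nodes $x$. A minimax argument then makes the result uniform over the ways of reaching them. The resulting noise levels $\zeta(x)/N$ satisfy $\sum_xd^\pi(x)^2\zeta(x)^2\lesssim CS$ for every $\pi$.

**End of proof.** Apart from errors caused by $\hat\pi$, a gap $\Delta$ survives at $x$ only if $\Delta\lesssim\mathcal V\zeta(x)/(N\Delta)$. By Cauchy–Schwarz, every surviving policy loses about $\mathcal V\sqrt{CS\sum\Delta^{-2}}/N$ per episode.

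## 5 Gap-Dependent Lower Bound

**Theorem 2.** Let $S\ge4$ and $0<L\le H^2/16$. Fix a multiset of $SAH$ gaps with $SH+m$ zeros, where $m\ge4$, and with positive entries

$$\Delta_1\le\dots\le\Delta_p\le\min\{1/2,\sqrt L/4\}.$$

Let $K\ge(8SH/\Delta_1)^8$, and put

$$s=\min\{m,S\},\qquad B=\min\{A^{H-2},\lfloor s/4\rfloor\},\qquad r=\lfloor s/(4B)\rfloor.$$

**(a)** There is an MDP with exactly these gaps and with $\mathtt{Var}^{\rm c}_{\max}=L$ on which every $\Delta_1$-admissible algorithm has

$$\mathbb E\,\mathrm{Regret}(K)\ge cL\sqrt{Bs\log K\sum_{i\le r\wedge p}\Delta_i^{-2}}.$$

**(b)** If $H\ge2\lceil\log_AS\rceil+2$, there is such an MDP with $\mathbb E\,\mathrm{Regret}(K)\ge cLm\log K/\Delta_1$.

**Proof sketch.** An action with gap $\Delta_i$ opens a tree of tied actions with $B$ branches. Each branch ends at a random one of $u_i$ states, each of which has two tied noisy actions. If those two actions differed by $4\Delta_i$, in a random direction at each state, the branch would be optimal. Excluding this takes about $L\sqrt{u_i\log K}/\Delta_i^2$ visits. We choose $u_i\propto\Delta_i^{-2}$.

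To compare the two theorems, consider the MDPs with

$$\mathcal V\le L,\qquad\Delta_{\min}\ge\Delta,\qquad\sum_{\mathcal Z_{\rm sub}}\frac1{\Delta(x,a)}\le\frac p\Delta.$$

Let $\mathcal R^*$ be the infimum, over $\Delta$-admissible algorithms, of the worst expected regret on this class.

**Corollary 3.** Let $S\ge4$ and $0<L\le H^2/16$, and let $1\le p\le SH$ be an integer. Suppose $\Delta\le L/(SAH)^c$ and $K\ge(SAH/\Delta)^c$ for a large enough $c$. Then, up to factors polynomial in $A$ and $\log K$,

$$\mathcal R^*\ \asymp\ \frac L\Delta\min\Big\{SH,\ \sqrt{A^H\,SH\,p}\Big\}.$$

**Discussion.** With $T_1=Lp/\Delta$ and $T_2=LSH/\Delta$, this is the rate in the abstract. Bound (1) is therefore optimal when $A^Hp\ge SH$. Otherwise it can be improved by the factor $\sqrt{SH/(A^Hp)}$ and by no more. The lower bound holds even if the learner knows $L$ and all transitions.

## 6 Conclusion

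The optimal regret is the geometric mean of the two terms in (1) times $A^{H/2}$, capped at the second term.

Three limitations remain. First, we have not optimized powers of $A$, logarithms or the additive term, and Algorithm 1 is not computationally efficient. Second, Theorem 1 does not improve when there are far fewer than $S$ ties. Third, for an individual list of gaps with at least $S$ ties, our bounds match when the $r$ smallest gaps carry a constant share of $\sum_i\Delta_i^{-2}$. For other lists they can differ by up to $A^{H/2}$.

## A Notations and Technical Lemmas

### A.1 Notations

Fix an epoch. For $y$ at the same step as $x$ or later, let $d^\pi(y\mid x)$ be the probability of reaching $y$ from $x$ under $\hat P$. Let $w(y\mid x)$ be the sum, over all active paths from $x$ to $y$, of the product of the $\hat P$ entries along the path. Thus $w(x\mid x)=1$. Write $w(y)$ when the start is the dummy node.

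For $x\in\mathcal X_h$, $h\le h'$, and $z$ at step $h'$ or later,

$$\begin{gathered}d^\pi(y\mid x)\le w(y\mid x),\qquad w(x)\le A^hd^\rho(x),\\ \sum_{y\in\mathcal X_{h'}}w(y\mid x)\le A^{h'-h},\qquad\sum_{y\in\mathcal X_{h'}}w(y\mid x)w(z\mid y)=w(z\mid x).\end{gathered}\tag{2}$$

Every history-dependent policy has the same node–action marginals as some randomized Markov policy (Puterman, 1994, Theorem 5.5.1). Hence, for any policies $\pi$ and $(\pi_x)$, the vector $\sum_{x\in\mathcal X_h}d^\pi(x)d^{\pi_x}(\cdot\mid x)$ is the occupancy of a policy on $\mathcal X_{h'}$. We call this *concatenation*.

For $f\ge0$, put

$$\mathsf Wf(x)=\max_\pi\sum_yd^\pi(y\mid x)f(y),\qquad\|f\|=\max_\pi\sum_xd^\pi(x)f(x),\qquad\ell=\mathsf W(1/n).$$

Then $\mathsf Wf(x)=f(x)+\max_{a\in\mathcal A(x)}\hat P_{x,a}\mathsf Wf$. Concatenation gives $\|\mathsf Wf\|\le H\|f\|$.

First-order optimality of $\omega'$ gives $\sum_xd^\pi(x)/d^{\omega'}(x)\le SH$ for every $\pi$. Since $n\ge Nd^\omega/2$,

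$$\|1/n\|\le4SH/N,\qquad w(x)\le4Cn(x)/N.\tag{3}$$

### A.2 Technical lemmas

"With high probability" means with failure probability $O(e^{-cJ})$, conditionally on the earlier stages of the algorithm. We make only $\mathrm{poly}(SAHKJ)$ such statements. For $c_0$ large, they all hold together with probability at least $1-\delta$.

**Lemma 1** (Maurer and Pontil, 2009, Theorems 3 and 10). Take $k\ge2$ i.i.d. variables in $[0,H]$ with standard deviation $\sigma$. With probability at least $1-4e^{-t}$, the sample mean has error at most $\sigma\sqrt{2t/k}+Ht/k$, and the sample standard deviation has error at most $H\sqrt{2t/(k-1)}$.

### A.3 Model errors

Put $\lambda_0=6H^3JCS$.

**Lemma 2.** With high probability, the following hold.

1. For every $\pi$ and $x$, the true probability of reaching $x$ through known transitions is within a factor $e$ of $d^\pi(x)$.
2. Every policy uses an unknown transition with probability $\lesssim CS^2/N$.
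3. For every active $(x,a)$ and every $f$ with values in $[0,H]$, we have $P_{x,a}f\le e^{1/H}\hat P_{x,a}f+\lambda_0/n(x)$.

*Proof.* Apply Bernstein's inequality to each transition and each possible sample count. On known transitions it gives $|\hat P-P|\le\sqrt{2cP\hat P}/H+c\hat P/H^2$ for a small $c$. Hence $\hat P/P\in[e^{-1/H},e^{1/H}]$, which proves the first claim.

By Chernoff's bound, $\rho$ traverses each unknown transition with probability at most $2H^2J/N$. Any other policy does so with at most $C$ times that probability. This proves the second claim.

The third claim is trivial if $n(x)=1$. Otherwise $\rho$ plays $(x,a)$ with probability at least $d^\omega(x)/(eC)\ge n(x)/(eCN)$. So the unknown successors of $(x,a)$ have total mass at most $2eH^2JCS/n(x)$. ∎

## B Proof of Theorem 1

We analyze a completed epoch, assuming that all optimal actions are active at its start. Section B.4 shows that they remain active.

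### B.1 The reference policy

Let $\Delta(x)$ be the smallest positive gap at $x$, or $\infty$ if there is none. Define

$$D=V^*-V^{\hat\pi},\qquad\bar D(x)=\max_{a\in\mathcal A(x)}P_{x,a}D,\qquad\gamma(x)=\lambda_0+\frac{\mathcal V}{\Delta(x)},\qquad F=\mathsf W(\gamma/n).$$

Let $\sigma(x,a)$ be the standard deviation of the return from $(x,a)$ under $\hat\pi$. By Lemma 2 and Chernoff's bound, Step 3 collects enough returns whenever $n(x)\ge2$. Lemma 1 then gives, with high probability,

$$|\hat Q-Q^{\hat\pi}|\le\epsilon,\qquad\sigma^2\le n\epsilon^2,\qquad\epsilon\le\max_a\sigma/\sqrt n+2H/n.\tag{4}$$

These inequalities are trivial when $n(x)=1$.

Suppose $n(x)\ge2$. The return from $(x,a)$ equals $Q^*(x,a)$, plus a martingale, minus the sum of the later gaps. The martingale has second moment at most $\mathtt{Var}^{\rm c}_{\max}$. Since $D\le H$, the sum of later gaps has second moment at most $2HP_{x,a}D$. Also $\sigma\le H$, so $\sigma\le\sqrt{\mathcal V}+\sqrt{2H\bar D}$.

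By AM–GM, at every node,

$$\epsilon\le\sqrt{\mathcal V/n}+\frac{\bar D}{16H}+\frac{10H^2}n.\tag{5}$$

A second use of AM–GM shows that, for every suboptimal $a$,

$$\epsilon(x)\le\frac{\Delta(x,a)+\bar D(x)}{16H}+\frac{4H\gamma(x)}{n(x)}.\tag{6}$$

Call an active action $a$ *near* at $x$ if $\hat Q(x,a)\ge\hat Q(x,\hat\pi(x))-2\epsilon(x)$. Put

$$\alpha(x,a)=\big(Q^{\hat\pi}(x,a)-V^{\hat\pi}(x)\big)\mathbf 1\{a\text{ near}\},\qquad g(x)=\max_a|\alpha(x,a)|.$$

By (4), $g\le4\epsilon$, and active actions that are not near have negative advantage under $\hat\pi$.

**Lemma 3.** We have $\bar D\le e\,\mathsf W(g+\lambda_0/n)$ and $\bar D+g\lesssim F$.

*Proof.* Let $a^*$ be optimal at $x$. Then

$$D(x)=Q^{\hat\pi}(x,a^*)-V^{\hat\pi}(x)+P_{x,a^*}D\le g(x)+\bar D(x).$$

Lemma 2 gives

$$\bar D(x)\le e^{1/H}\max_a\hat P_{x,a}D+\lambda_0/n(x).\tag{7}$$

Backward induction on $g+\bar D$ proves the first claim.

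For near $a$, let $v_a=V^*(x)-Q^{\hat\pi}(x,a)=\Delta(x,a)+P_{x,a}D\ge0$. If $a$ is optimal, then $v_a\le\bar D(x)$. Otherwise, comparison with $a^*$ gives $\Delta(x,a)\le v_a\le\bar D(x)+4\epsilon(x)$, into which we substitute (6). In both cases,

$$v_a\le e^{1/H}\bar D(x)+22H\gamma(x)/n(x).$$

This bounds both $D(x)=v_{\hat\pi(x)}$ and $g(x)=\max_{a\text{ near}}|v_a-v_{\hat\pi(x)}|$. Combine it with (7) and induct backward. The accumulated factor is at most $e^2$. ∎

### B.2 Designing the probes

Fix steps $h\le h'$. In this subsection $x$ and $y$ range over the reachable nodes of $\mathcal X_h$ and $\mathcal X_{h'}$, and $0/0=0$.

A *design* is a finitely supported random vector $R=(R(y))_y$ with mean $M>0$, such that each realization satisfies $0\le R\le4(d^{\pi_R})^2$ for some policy $\pi_R$.

**Lemma 4.** From $\hat P$ one can construct weights $b(y\mid x)\ge0$, numbers $\zeta(x)>0$ and a family of $\lesssim1$ designs with the following properties.

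1. For all $x$ and $\pi$, $\ \sum_yd^\pi(y\mid x)^2/b(y\mid x)\le1$.
2. For all $\pi$, $\ \sum_xd^\pi(x)^2\zeta(x)^2\lesssim CS$.
3. For each $x$, some design in the family satisfies
$$\mathbb E\exp\big(\Sigma_x^2/\zeta(x)^2\big)\le e,\qquad\text{where }\ \Sigma_x^2=\sum_y\frac{b(y\mid x)^2R(y)}{M(y)^2}.$$

*Proof.* **Step 1: the weights.** Let $\mathcal O_x$ be the finite set of vectors $d^\pi(\cdot\mid x)$ for deterministic $\pi$. Let $\mathcal K_x$ be the convex hull of $\{v^2:v\in\mathcal O_x\}$. Choose $q_x\in\mathcal K_x$ to maximize $\sum_y\sqrt{q(y)}$, and call the maximum $s_x$.

The square root has infinite slope at zero, so $q_x(y)>0$ whenever $y$ can be reached from $x$. First-order optimality gives $\sum_yv(y)^2/\sqrt{q_x(y)}\le s_x$ for all $v\in\mathcal O_x$. Hence $b(\cdot\mid x)=s_x\sqrt{q_x}$ satisfies the first claim, which extends to mixtures by convexity.

Write $q_x=\mathbb Ev^2$ for a random $v\in\mathcal O_x$. Then $q_x\le w(\cdot\mid x)\,\mathbb Ev$, so Cauchy–Schwarz and (2) give $s_x^2\le A^{h'-h}$. Thus

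$$b(y\mid x)^2\le A^{h'-h}q_x(y).\tag{8}$$

**Step 2: a capped greedy design.** Fix a positive occupancy vector $u$ on the nodes $x$, and a cap $\tau\ge1$. Start from $M=(d^\rho)^2$ and process the nodes $x$ in any order. At $x$, consider

$$\psi(\theta)=\max_{q\in\mathcal K_x}\sum_y\log\Big(1+\theta\,u(x)^2\,\frac{q(y)+q_x(y)}{2M(y)}\Big).$$

This function is continuous and vanishes at zero. Let $\theta_x$ be the largest $\theta\in[0,1]$ with $\psi(\theta)\le\tau$, and let $q_x'$ be a corresponding maximizer. Replace $M$ by

$$M^+=M+\theta_xu(x)^2(q_x'+q_x)/2.$$

For every $v\in\mathcal O_x$, first-order optimality of $q_x'$ gives

$$\sum_y\frac{\theta_xu(x)^2v(y)^2}{2M^+(y)}\le\sum_y\frac{\theta_xu(x)^2q_x'(y)}{2M^+(y)}\le\sum_y\Big(1-\frac{M(y)}{M^+(y)}\Big)\le\psi(\theta_x)\le\tau.$$

Later updates only increase $M$. From now on $M$ denotes its final value, so

$$\sum_y\frac{\theta_xu(x)^2v(y)^2}{M(y)}\le2\tau\qquad\text{for all }x\text{ and all }v\in\mathcal O_x.\tag{9}$$

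Draw $v_x\in\mathcal O_x$ independently with $\mathbb Ev_x^2=(q_x'+q_x)/2$, and put

$$R=(d^\rho)^2+\sum_x\theta_xu(x)^2v_x^2.$$

Then $\mathbb ER=M$ and $R\le(d^\rho+\sum_xu(x)v_x)^2$. By concatenation, $R$ is a design.

Suppose $\theta_x=1$, and put $\phi=u(x)^2q_x/M$. By construction $\phi\le2$, and averaging (9) gives $\sum_y\phi(y)\le2\tau$. So the variable $X=\sum_y\phi(y)R(y)/M(y)$ has mean at most $2\tau$. By (9), it is a nonnegative constant plus a sum of independent terms in $[0,4\tau]$. Therefore

$$\mathbb Ee^{X/(4\tau)}\le\exp\big((e-1)\,\mathbb EX/(4\tau)\big)\le e.$$

By (8), $\Sigma_x^2\le A^{h'-h}X/u(x)^2$. Hence the third claim holds at $x$ with $\zeta(x)^2=4\tau A^{h'-h}/u(x)^2$.

**Step 3: few nodes reach the cap.** By (2), $M\le(1+C^2)(d^\rho)^2$. So the total increase of $\sum_y\log M(y)$ is at most $S'=S\log(1+C^2)$. Every node with $\theta_x<1$ contributes exactly $\tau$ to this increase. There are therefore at most $S'/\tau$ such nodes.

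Run Step 2 for $\tau=1,2,4,\dots$, up to the first value above $S'$. Let $\tau_x$ be the first cap with $\theta_x=1$. For $\tau\ge2$, at most $2S'/\tau$ nodes have $\tau_x=\tau$, so $\sum_x\tau_x\lesssim S$. With $\zeta_u(x)^2=4\tau_xA^{h'-h}/u(x)^2$, we obtain

$$\sum_xu(x)^2\zeta_u(x)^2\le\Theta,\tag{10}$$

where $\Theta\lesssim A^{h'-h}S$ does not depend on $u$.

**Step 4: uniformity over policies.** Consider the game in which one player picks a deterministic policy $\pi$, the other picks $u$, and the second pays

$$\sum_xd^\pi(x)\,d^\rho(x)\,\zeta_u(x)^2.$$

Against a mixture $\pi$, the reply $u=(d^\pi+d^\rho)/2$ pays at most $\Theta$. This follows from (10) and $d^\pi d^\rho\le u^2$. The first player has finitely many pure strategies. By the minimax theorem, some finitely supported law of $u$ pays at most $2\Theta$ in expectation against every $\pi$.

Take $\lceil\log_2(2S)\rceil$ independent draws from this law. By Markov's inequality and a union bound, with positive probability every $x$ has a draw with $\zeta_u(x)^2\le2\,\mathbb E\zeta_u(x)^2$. Fix such a list. Include the designs for all its members and all caps, and let $\zeta(x)$ be the minimum of $\zeta_u(x)$ over the list. Since $d^\pi(x)\le A^hd^\rho(x)$,

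$$\sum_xd^\pi(x)^2\zeta(x)^2\le4A^h\Theta\lesssim CS.\qquad∎$$

### B.3 Estimating the quadratic form

Call $y$ *$\nu$-calm* if $n(y)\epsilon(y)^2\le\nu$.

**Lemma 5.** For each $h\le h'$, one batch of $\lesssim N$ episodes has the following property. Take any reachable $x\in\mathcal X_h$, any $\nu>0$, and any weights $0\le\beta\le b(\cdot\mid x)$ supported on $\nu$-calm nodes, all fixed before the batch. Put $\Gamma=\sum_y\beta(y)g(y)^2$. The batch yields a number $\hat\Gamma$ such that, with high probability,

$$\Gamma\le\hat\Gamma\lesssim\Gamma+\nu\zeta(x)/N.$$

*Proof.* We collect the data below for every design and every action $a$. The collection does not depend on $x$, $\nu$ or $\beta$. For the given $x$, use the design from the third claim of Lemma 4, and write $\Sigma=\Sigma_x$ and $\zeta=\zeta(x)$. Define the following function of $R$:

$$Y=\sum_y\beta(y)\frac{R(y)}{M(y)}\alpha(y,a)^2.$$

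The sum of $\mathbb EY$ over $a$ lies in $[\Gamma,A\Gamma]$. It therefore suffices to estimate $\mathbb EY$ for each $a$.

**One realization of $R$.** A *probe* follows $\pi_R$ to a node $y$ at step $h'$. If it has used an unknown transition, or $a$ is not near at $y$, it records $Z=0$ and finishes with $\hat\pi$. Otherwise it draws a fair sign $\eta$. It plays $a$ if $\eta=1$ and $\hat\pi(y)$ if $\eta=-1$, then follows $\hat\pi$ and records

$$Z=2\eta\big(\text{return from }y-\hat Q(y,\hat\pi(y))\big).$$

Given arrival at $y$ through known transitions, $Z$ has mean $\alpha(y,a)$. If $y$ is calm, (4) bounds its second moment by $4(n\epsilon^2+9\epsilon^2)\le40\nu$.

Write $d=d^{\pi_R}$. Let $\tilde d(y)$ be the true probability of such an arrival, which is within a factor $e$ of $d(y)$. Put $\kappa=\beta R/(Md^2)$. From two independent groups of $k$ probes, form

$$T=\frac1{k^2}\sum_{i,j\le k}\kappa(y_i)\,\mathbf 1\{y_i=y_j'\}\,Z_iZ_j'.$$

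Its mean $Y'=\sum_y\kappa\tilde d^2\alpha^2$ is within a factor $e^2$ of $Y$. Put $\Xi=40\nu\|\kappa\tilde d\|_2$. Since $R\le4d^2$, we have $\Xi\le220\nu\Sigma$. Separating pairs of summands that share one probe from those that share both,

$$\operatorname{Var}T\le\frac{80\nu}k\sum_y\kappa^2\tilde d^3\alpha^2+\frac{(40\nu)^2}{k^2}\sum_y\kappa^2\tilde d^2\le\frac{2Y'\Xi}k+\frac{\Xi^2}{k^2}.$$

By Chebyshev's inequality, $|T-Y'|\le Y'/2+6\Xi/k$ with probability at least $3/4$. The median $\bar T$ of $J$ independent copies obeys the same bound with high probability.

Lemma 4 gives $\mathbb P(\Sigma>\zeta\sqrt J)\le e^{1-J}$. Put $\bar\Xi=220\nu\zeta\sqrt J$. Then $\hat Y=2e^2(\bar T+6\bar\Xi/k)$ satisfies, with high probability,

$$Y\le\hat Y\lesssim Y+\nu\zeta/k.\tag{11}$$

We also need a tail bound. On calm nodes $\alpha^2\le16\nu$, so $Y\le e^2\Xi$. Jensen's inequality gives $\mathbb E\Sigma^2\le\zeta^2$. For any event $E$ of probability at most $1/N$, Cauchy–Schwarz then yields

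$$\mathbb E[Y\mathbf 1_E]\le e^2\big(\bar\Xi/N+220\nu\zeta e^{(1-J)/2}\big)\le2e^2\bar\Xi/N.\tag{12}$$

**Averaging over $R$.** Write $N=2^I$. For each $i=0,\dots,I$, draw $2J2^i$ independent realizations of $R$ and compute $\hat Y$ for each with $k=N2^{-i}$. This uses $4J^2N(I+1)$ episodes.

Let $Y_i$ and $\hat Y_i$ be the $J$-th largest true and estimated values at scale $i$. With high probability,

$$\mathbb P(Y>Y_i)\le2^{-i}\qquad\text{and}\qquad Y_i\le4\cdot2^i\,\mathbb EY,\tag{13}$$

where the probability refers to a fresh draw of $Y$. Both statements follow from Chernoff's bound. For the first, the expected number of draws at or above the upper $2^{-i}$-quantile is at least $2J$. For the second, Markov's inequality shows that the expected number above $4\cdot2^i\,\mathbb EY$ is at most $J/2$.

Pointwise,

$$Y\le Y_0+\sum_{i=1}^IY_i\mathbf 1\{Y>Y_{i-1}\}+Y\mathbf 1\{Y>Y_I\}.$$

Taking expectations and using (11)–(13), we obtain

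$$\mathbb EY\ \le\ \sum_{i=0}^I2^{1-i}\hat Y_i+\frac{2e^2\bar\Xi}N\ \lesssim\ \mathbb EY+\frac{\nu\zeta}N.$$

Let $\hat\Gamma$ be the sum over $a$ of the middle expression. ∎

### B.4 Certificates

Let $\mathcal G$ be the set of powers of two in $[1/K,16H^2K]$. For reachable $x\in\mathcal X_h$ and $(\nu,\lambda,t)\in\mathcal G^3$, apply Lemma 5 at every $h'\ge h$ with

$$\beta(y)=\min\Big\{b(y\mid x),\ \frac{t\,w(y\mid x)}{\lambda\ell(y)}\Big\}\,\mathbf 1\{y\text{ is }\nu\text{-calm}\}.$$

Call the outputs $\hat\Gamma_{h'}$. Define $U(x)$ as the minimum of

$$U_0(x)=e\,\mathsf W(4\epsilon+\lambda_0/n)(x)$$

and of all the numbers

$$e\Big[Ht+\mathsf W\big(\lambda\ell+\lambda_0/n+4\epsilon\,\mathbf 1\{\text{not }\nu\text{-calm}\}\big)(x)+\frac1t\sum_{h'\ge h}\hat\Gamma_{h'}\Big].\tag{14}$$

We claim that $U(x)\ge\bar D(x)$. For calm $y$ with $d=d^\pi(y\mid x)>0$, AM–GM and $d\le w(y\mid x)$ give

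$$d\,g(y)\le\frac{td^2}{\beta(y)}+\frac{\beta(y)g(y)^2}t\le\frac{td^2}{b(y\mid x)}+d\,\lambda\ell(y)+\frac{\beta(y)g(y)^2}t.$$

At the other nodes, and for $U_0$, use $g\le4\epsilon$. Summing over $y$ and applying Lemmas 3, 4 and 5 proves the claim.

By (4), an optimal action $a^*$ therefore satisfies

$$\hat Q(x,a^*)\ge V^*(x)-U(x)-\epsilon(x)\ge\hat Q(x,\hat\pi(x))-U(x)-2\epsilon(x).$$

So $a^*$ survives. Comparing any other survivor $a$ at a reachable $x$ with $a^*$ gives

$$\Delta(x,a)\le\bar D(x)+4\epsilon(x)+U(x).\tag{15}$$

### B.5 Final calculations

Let $\pi$ be a deterministic policy that survives the epoch. By Lemma 2,

$$V_0^*-V_0^\pi\lesssim\sum_xd^\pi(x)\Delta(x,\pi(x))+CS^2/N.\tag{16}$$

**The first bound.** Let $\nu$ be the smallest grid point that is at least $4\mathcal V$, so that $\nu\le8\mathcal V+2/K$. At a node that is not $\nu$-calm, $\sqrt{\mathcal V/n}\le\epsilon/2$. Then (5) and Lemma 3 give $\epsilon\lesssim F$ there.

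Choose $\lambda\in\mathcal G$ within a factor two of $\sqrt{C/S}\,\|\gamma\|_2$. This quantity is at least one. If it exceeds $HK$, the bound (19) below is trivial. Put

$$\Phi(x)=\lambda\,\mathsf W\ell(x)+\frac1\lambda\sum_yw(y\mid x)\frac{F(y)^2}{\ell(y)}.$$

By AM–GM, $F\le\mathsf WF\le\Phi$. By Cauchy–Schwarz,

$$F(y)^2\le\ell(y)\sum_zw(z\mid y)\frac{\gamma(z)^2}{n(z)}.$$

Using (2) and (3), we get

$$\|\Phi\|\lesssim\lambda\|1/n\|+\frac1\lambda\sum_z\frac{w(z)\gamma(z)^2}{n(z)}\lesssim\frac{\lambda S+C\|\gamma\|_2^2/\lambda}N\lesssim\frac{\sqrt{CS}\,\|\gamma\|_2}N.\tag{17}$$

Now let $\zeta(x)$ denote the sum over $h'\ge h$ of the numbers from Lemma 4. Combine (6), (14) and (15) with Lemmas 3 and 5. For some $1\le\Lambda\lesssim1$, every surviving positive gap $\Delta=\Delta(x,a)$ at a reachable node satisfies

$$\Delta\le\Lambda\Big(t+\Phi(x)+\frac{\nu\zeta(x)}{Nt}\Big)\qquad\text{for all }t\in\mathcal G.$$

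If $\Delta\ge4\Lambda/K$, choose $t\in[\Delta/(4\Lambda),\Delta/(2\Lambda)]$ and note that $\nu/\Delta\le8\gamma(x)$. In all cases,

$$\Delta\lesssim\Phi(x)+\gamma(x)\zeta(x)/N+1/K.\tag{18}$$

Insert (18) into (16). By (17), Cauchy–Schwarz and the second claim of Lemma 4,

$$N(V_0^*-V_0^\pi)\lesssim\sqrt{CS}\,\|\gamma\|_2+CS^2\lesssim\mathcal V\sqrt{CS\sum_{\mathcal Z_{\rm sub}}\Delta(x,a)^{-2}}+C^{3/2}S^2.\tag{19}$$

**The other two bounds.** By (15), a surviving gap at a reachable $x$ satisfies $\Delta\le3U_0(x)$. Since $\epsilon\le2H/\sqrt n$, (3) and Cauchy–Schwarz give

$$N(V_0^*-V_0^\pi)\lesssim\sqrt{SN}+CS^2.$$

Next let $\bar\gamma=\lambda_0+\mathcal V/\Delta_{\min}$, so that $F\le\bar\gamma\ell$. By (5), $\Delta\lesssim\sqrt{\mathcal V\ell(x)}+\bar\gamma\,\mathsf W\ell(x)$. For $\Delta\ge\Delta_{\min}$, AM–GM turns this into $\Delta\lesssim\bar\gamma\,\mathsf W\ell(x)$. Hence

$$N(V_0^*-V_0^\pi)\lesssim\mathcal VS/\Delta_{\min}+CS^2.$$

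**Summing over epochs.** The next epoch, whether completed or not, has $\lesssim N$ episodes and uses only surviving policies. The first epoch has $\lesssim1$ episodes, and there are at most $1+\log_2K$ epochs. This proves Theorem 1. ∎

## C Regret Lower Bound

### C.1 Realizing a list of gaps

Reserve one state as an absorbing sink. Assign the prescribed numbers $\Delta(x,a)$ to the node–action pairs so that every node receives at least one zero. Each pair pays a base reward of $1/2-\Delta(x,a)$. A pair outside the sink has one of three types:

- A *move* pays nothing more and leads to a non-sink state. Moves occur only before step $H$.
- A *quiet exit* pays an extra $\sqrt L$ and leads to the sink.
- A *noisy exit* pays an extra $\sqrt L(1+\eta)$, with $\eta$ a fair sign, and leads to the sink.

Rewards are nonnegative and total at most $H/2+2\sqrt L\le H$. By backward induction, the optimal value at step $h$ is $(H-h+1)/2$ at the sink and $(H-h+1)/2+\sqrt L$ elsewhere. So the gaps are exactly as assigned.

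The variance $\mathtt{Var}^*$ equals $L$ at noisy exits and zero elsewhere. A trajectory contains at most one exit. Hence $\mathtt{Var}^{\rm c}_{\max}=L$ whenever a noisy exit can be reached.

Below, unspecified non-sink pairs are quiet exits. Unused gaps are assigned arbitrarily, subject to each node having a zero. This is possible whenever the specified part uses at most $m$ ties.

### C.2 Proof of Theorem 2(a)

**The instance.** For $i\le r\wedge p$, put

$$u_i=\Big\lceil r\Delta_i^{-2}\Big/\sum_{j\le r\wedge p}\Delta_j^{-2}\Big\rceil,\qquad\text{so that }\sum_iu_i\le2r.$$

The initial state is uniform on $r\wedge p$ *roots*. Root $i$ has a quiet exit with gap zero and a move with gap $\Delta_i$. This move starts a deterministic tree of zero-gap moves. The tree has exactly $B$ moves at step $H-1$, called *gates*. If $H=2$, the root's move is itself the gate.

Each gate of root $i$ leads uniformly to $u_i$ *leaves* of its own at step $H$. Each leaf has two noisy exits with gap zero.

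At each step this uses at most $2rB\le S/2$ non-sink states. The number of ties used is $\sum_i(B-1+Bu_i)\le4rB\le m$.

**The alternatives.** Fix a gate of root $i$. Put

$$u=u_i,\qquad\varepsilon=2\Delta_i/\sqrt L\le1/2,\qquad\vartheta=\operatorname{artanh}\varepsilon\in[\varepsilon,2\varepsilon].$$

For $\xi\in\{\pm1\}^u$, define $\mathcal M_\xi$ by giving the two noisy signs at leaf $j$ the means $\varepsilon\xi_j$ and $-\varepsilon\xi_j$.

This raises the value by $2\Delta_i$ at these leaves and at the tree nodes above them. It raises the root's value by $\Delta_i$. All positive gaps in $\mathcal M_\xi$ are therefore at least $\Delta_1$. Moreover, an episode that starts at root $i$ and misses the gate incurs a gap of at least $\Delta_i$.

Let $T$ count passages through the gate, and put

$$n=\big\lfloor\sqrt{u\log K/8}\,/\vartheta^2\big\rfloor,\qquad E=\{T\le n\}.$$

The assumption on $K$ gives $n\le K/(4S)$. With probability at least $1-e^{-K/(8S)}$, at least $K/(2S)$ episodes start at root $i$. Admissibility therefore implies, for every $\xi$,

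$$\mathbb P_\xi(E)\le e^{-K/(8S)}+\frac{K^{3/4}}{\Delta_iK/(4S)}\le K^{-1/8}.\tag{20}$$

**The information bound.** Generate in advance an i.i.d. sequence $(j_t,\eta_t)$. Here $j_t$ is a uniform leaf, and $\eta_t$ is a sign with mean $\varepsilon\xi_{j_t}$, or mean zero in the original instance. On the $t$-th passage the learner reaches leaf $j_t$, whose two noisy exits use $\eta_t$ and $-\eta_t$.

The event $E$ is determined by the first $n$ terms, together with independent randomness whose law does not depend on $\xi$. Let $\mathbb Q_0$ be the law of these $n$ terms in the original instance. Let $\mathbb Q_1$ be their law averaged over uniform $\xi$.

Condition on the leaf indices. A leaf with $k$ signs summing to $W$ contributes the factor $\cosh(\vartheta W)/\cosh^k\vartheta$ to $d\mathbb Q_1/d\mathbb Q_0$. This factor equals one for $k\le1$.

For $k\ge2$, use $z^2/2-z^4/12\le\log\cosh z\le z^2/2$, along with $\mathbb E_0W^2=k$ and $\mathbb E_0W^4\le3k^2$. These give

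$$k\log\cosh\vartheta-\mathbb E_0\log\cosh(\vartheta W)\le\vartheta^4k^2/4\le\vartheta^4k(k-1)/2.$$

The sum of $k(k-1)$ over the leaves has mean $n(n-1)/u$. Hence

$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le\frac{\vartheta^4n^2}{2u}\le\frac{\log K}{16}.$$

By data processing and (20),

$$\mathbb P_0(E)\cdot\frac{\log K}8\le\frac{\log K}{16}+\log2.$$

Since $K\ge2^{32}$, we get $\mathbb P_0(E)\le3/4$. Therefore

$$\mathbb E_0T\ge(n+1)/4\ge cL\sqrt{u_i\log K}/\Delta_i^2.$$

**Summing over gates.** In the original instance, each passage through a gate of root $i$ costs $\Delta_i$. An episode passes at most one gate. Thus

$$\mathbb E\,\mathrm{Regret}(K)\ge cLB\sqrt{\log K}\sum_i\frac{\sqrt{u_i}}{\Delta_i}\ge cLB\sqrt{r\log K\sum_{i\le r\wedge p}\Delta_i^{-2}}.$$

The claim follows because $r\ge s/(8B)$. ∎

### C.3 Proof of Theorem 2(b)

Use a single root, with a zero-gap quiet exit and a move of gap $\Delta_1$. During the next $\lceil\log_AS\rceil$ steps, deterministic zero-gap moves fan out into $S-1$ lanes. At least $H/2$ steps remain. At each of them, every lane offers $A-1$ zero-gap noisy exits and, before step $H$, a zero-gap move along the lane.

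This tree has at least $(S-1)(A-1)H/2\ge m/4$ noisy exits. Prune it to $\lceil m/4\rceil$ of them and call these the gates. The pruned tree uses $\lceil m/4\rceil-1$ ties.

For a fixed gate, the alternative gives its sign the mean $\varepsilon=2\Delta_1/\sqrt L$. Take $\vartheta=\operatorname{artanh}\varepsilon$ and $n=\lfloor\log K/(8\vartheta^2)\rfloor$. Then (20) holds as before, and the divergence of the first $n$ signs is $n\log\cosh\vartheta\le(\log K)/16$. So each gate is used at least $cL\log K/\Delta_1^2$ times in expectation, at a cost of $\Delta_1$ each time. ∎

### C.4 Proof of Corollary 3

**Lower bound.** Take $\min\{p,S\}$ gaps equal to $\Delta$ and all others zero. Then $m\ge SH/2\ge S$, so $s=S$. Since $Br\ge S/8$, Theorem 2(a) gives

$$\mathcal R^*\ge\frac{cL}\Delta\min\Big\{S,\sqrt{A^{H-2}Sp}\Big\}.$$

This suffices when $H<2\lceil\log_AS\rceil+2$. For larger $H$, Theorem 2(b) gives $\mathcal R^*\ge cLSH/\Delta$.

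**Upper bound.** Take $\delta=1/K$. If $A^H\le SH$, then $H=O(\log S)$, and we apply Theorem 1 with $\sum\Delta(x,a)^{-2}\le p/\Delta^2$. If $A^H>SH$, the minimum in the corollary equals $SH$, and we apply (1).

In both cases the condition on $\Delta$ absorbs the additive term. The condition on $K$ makes the algorithm $\Delta$-admissible. ∎
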